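# A Short Proof of an Existence Theorem for Strong Vector Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Ansari, Farajzadeh and Schaible on $C$-pseudomonotone strong vector equilibrium problems in locally bounded spaces. Under their continuity and convexity assumptions, a nonempty bounded solution set forces a coercivity condition. That condition, together with their covering and compactness hypotheses, makes the solution set nonempty, compact and convex. An argument with arithmetic means replaces the Fan-KKM principle, and no fixed point theorem, separation theorem or metric is used.

*Key words and phrases:* Strong vector equilibrium problems, Coercivity, Pseudomonotonicity, Intersections of convex sets.

## 1. Introduction

Throughout, $K$ is a nonempty convex set in a real Hausdorff topological vector space $X$. For a real function $f$ on $K\times K$, the *equilibrium problem* [6] asks for a point $\bar x\in K$ with $f(\bar x,y)\ge 0$ for all $y\in K$.

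Now let $f$ take its values in a topological vector space $Y$, ordered by a closed convex pointed cone $C$. The *strong vector equilibrium problem* (SVEP) asks for $\bar x\in K$ with

$$f(\bar x,y)\in C,\qquad \forall y\in K,\tag{1}$$

and its *dual* asks for $\bar x\in K$ with

$$f(y,\bar x)\in -C,\qquad \forall y\in K.\tag{2}$$

For a convex set $L\subseteq K$, let $S_L$ and $S_L^D$ be the solution sets of (1) and (2) with $L$ in place of $K$. Thus

$$S_L^D=L\cap\bigcap_{x\in L}\Gamma(x),\qquad\text{where }\ \Gamma(x)=\{y\in K: f(x,y)\in -C\}.\tag{3}$$

Bianchi and Pini [4] characterized nonemptiness and boundedness of the solution set of generalized monotone scalar problems by coercivity conditions. Ansari, Farajzadeh and Schaible carried this over to SVEP. Their main result is [1, Theorem 2]. Its necessity half is proved by constructing an unbounded sequence of local dual solutions. Its sufficiency half rests on the Fan-KKM principle [9], which is equivalent to Brouwer's theorem. The later scalar treatment in [8, Proposition 3.1] also obtains the required intersection property from a fixed point theorem.

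The KKM principle for *convex* sets is known to have elementary proofs, and these are the closest earlier work. Ben-El-Mechaiekh [3] derives it from Klee's theorem [11], whose proof uses a separating hyperplane and a second induction. Granas and Lassonde [10] introduce a norm, minimize the largest distance to the sets, and perturb the minimizer; see also [12, Theorem 1].

We prove [1, Theorem 2] in full, with two simplifications.

* The intersection property comes from a sequence of arithmetic means, each of which can be moved into any one of the sets by changing a single term. This needs no hyperplane, norm or auxiliary minimization problem.
* One observation about segments gives both the necessity of coercivity and the passage from a truncated problem to SVEP. The unbounded sequence and the local solution sets of [1] are not needed.

The whole proof consists of Lemmas 1 and 2 and Theorems 1 and 2. The material after Remark 2 treats the companion results of [1] and is not used in it.

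## 2. Preliminaries and Basic Lemmas

We write $\operatorname{co}A$ for the convex hull of $A$ and $]x,y[$ for the open segment between $x$ and $y$. Finite sets are understood to be nonempty.

**Definition 1.** The bifunction $f$ is *$C$-pseudomonotone* if $f(x,y)\notin -C$ implies $f(y,x)\in -C\setminus\{0\}$. It is *$C$-quasimonotone* if $f(x,y)\notin -C$ implies $f(y,x)\in -C$.

Since $C$ is pointed, it does not meet $-C\setminus\{0\}$. By contraposition, a $C$-pseudomonotone $f$ therefore satisfies $f(y,x)\in -C$ whenever $f(x,y)\in C$. For such an $f$,

$$S_L\subseteq S_L^D\quad\text{for every convex }L\subseteq K.\tag{4}$$

The assumptions on $f$ in [1, Theorem 2] are $C$-pseudomonotonicity and the following, for all $x,y,z\in K$.

* **(H1)** $f(x,x)=0$.
* **(H2)** (Upper sign continuity.) If $f(u,y)\in C$ for all $u\in\,]x,y[$, then $f(x,y)\in C$.
* **(H3)** $\Gamma(x)$ is convex and closed in $K$.
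* **(H4)** If $f(x,y)\notin C$ and $z\in\Gamma(x)$, then $f(x,u)\notin C$ for all $u\in\,]y,z[$.

Two further conditions concern a convex set $L\subseteq K$. They are conditions (i) and (iii) of [1, Theorem 1] for the restriction of $f$ to $L$.

* **(P)** $\operatorname{co}A\subseteq\bigcup_{a\in A}\Gamma(a)$ for every finite $A\subseteq L$.
* **(Q)** There are a nonempty compact set $D\subseteq L$ and a nonempty compact convex set $B\subseteq L$ with $L\cap\bigcap_{x\in B}\Gamma(x)\subseteq D$.

We begin with the intersection property.

**Lemma 1.** *Let $L\subseteq K$ be convex, and let $G(x)$, $x\in L$, be convex, relatively closed subsets of $K$. Suppose that $\operatorname{co}A\subseteq\bigcup_{a\in A}G(a)$ for every finite $A\subseteq L$. Then, for every such $A$, some point of $\operatorname{co}A$ lies in all the sets $G(a)$, $a\in A$.*

*Proof.* Write $A=\{a_1,\dots,a_n\}$ and $G_i=G(a_i)$. The hypothesis gives $a_i\in G_i$, which settles the case $n=1$. For $n>1$, induction provides points $y_i\in\operatorname{co}A$ with $y_i\in G_j$ for all $j\ne i$.

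Put $x_1=a_1$. Once $x_1,\dots,x_k$ are chosen, their arithmetic mean $z_k$ lies in $\operatorname{co}A$, hence in some $G_i$. Put $x_{k+1}=y_i$ for one such $i$. Then, for every $j$,

$$x_{k+1}\notin G_j\ \Longrightarrow\ z_k\in G_j.\tag{5}$$

Fix $j$ and $k$. Let $x_m$ be the last of $x_1,\dots,x_k$ outside $G_j$, taking $m=1$ if there is none. Replace this term by $a_j$. By (5) and convexity, the new mean lies in $G_j$:

$$z_k+\frac{a_j-x_m}{k}=\frac{(m-1)z_{m-1}+a_j+x_{m+1}+\dots+x_k}{k}\in G_j,$$

where the first summand on the right is absent if $m=1$. Since $x_m$ has only finitely many possible values, $(a_j-x_m)/k\to0$ as $k\to\infty$. Hence a cluster point of $(z_k)$ in the compact set $\operatorname{co}A$ lies in every $G_j$. ∎

Compactness now solves the dual problem.

**Theorem 1.** *Suppose that (H3) holds and that the convex set $L\subseteq K$ satisfies (P) and (Q). Then $S_L^D$ is nonempty, compact and convex.*

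*Proof.* By (3), $S_L^D$ is convex. By (Q), it is the intersection of the sets $D\cap\Gamma(x)$, $x\in L$, which are closed in the compact set $D$. It remains to show that these sets have the finite intersection property.

Let $A\subseteq L$ be finite. The set $E=\operatorname{co}(B\cup A)\subseteq L$ is compact, being a continuous image of $[0,1]\times B\times\operatorname{co}A$. By Lemma 1, its closed subsets $E\cap\Gamma(x)$, $x\in E$, have the finite intersection property, so they have a common point. This point lies in $\Gamma(a)$ for every $a\in A$, and it lies in $D$ by (Q). ∎

The next lemma leads from the dual problem back to SVEP.

**Lemma 2.** *Suppose that (H1), (H2) and (H4) hold.*

(a) *If $y,z\in K$ and $z\in\Gamma(u)$ for all $u\in\,]z,y[$, then $f(z,y)\in C$. In particular, $S_L^D\subseteq S_L$ for every convex $L\subseteq K$.*

(b) *Let $x\in K$, and let $U$ be an open set that meets $\Gamma(x)$. If $f(x,y)\in C$ for all $y\in K\cap U$, then $x\in S_K$.*

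*Proof.* (a) If $f(u,y)\notin C$ for some $u\in\,]z,y[$, then (H4) gives $f(u,u)\notin C$, contrary to (H1). Now apply (H2).

(b) Take $z\in U\cap\Gamma(x)$. If $f(x,y)\notin C$ for some $y\in K$, then (H4) gives $f(x,u)\notin C$ for all $u\in\,]y,z[$. But this segment meets $K\cap U$. ∎

**Remark 1.** The statements of Lemma 1 and Theorem 1 are known; see [10] and [3, Theorem 6]. The inductive choice of the points $y_i$, and the idea of moving from a point of $G_i$ towards $y_i$, occur in the proof of Granas and Lassonde. Steering a running mean is familiar from Blackwell's approachability theory [5]. We do not know an earlier source for the replacement of a single term.

Lemma 2(a) is Minty's segment argument [13], as used in [4] and within the proof of [1, Lemma 1]. Part (b) is essentially [1, Proposition 3]; compare [7, Proposition 5.2].

## 3. Existence Results for SVEP in Locally Bounded Spaces

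From now on $X$ is *locally bounded*, that is, $0$ has a bounded neighborhood. Every bounded set then lies in a bounded open neighborhood of $0$. The following coercivity condition is taken from [1].

**Condition C.** For some bounded open neighborhood $V$ of $0$, every $x\in K\setminus\overline V$ admits a point $y\in K\cap\overline V$ with $f(x,y)\notin C$.

**Theorem 2.** *Let $f$ be $C$-pseudomonotone and satisfy (H1)–(H4).*

(a) *If $S_K$ is nonempty and bounded, then Condition C holds.*

(b) *Suppose that Condition C holds with $V$, and that $L=\operatorname{co}(K\cap W)$ satisfies (P) and (Q) for some set $W$ with $\overline V\subseteq\operatorname{int}W$. Then $S_K=S_L^D$, and this set is nonempty, compact and convex.*

*Proof.* (a) Choose a bounded open neighborhood $V$ of $0$ containing $S_K$, and let $x\in K\setminus\overline V$. By (4), $\Gamma(x)$ contains $S_K$, so it meets $V$. Since $x\notin S_K$, Lemma 2(b) yields $y\in K\cap V$ with $f(x,y)\notin C$.

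(b) Since $K\cap\overline V\subseteq L$, Condition C shows that both $S_K$ and $S_L$ lie in $K\cap\overline V$. Hence

$$S_K\subseteq S_L\subseteq S_L^D\subseteq S_L\subseteq S_K.$$

The first inclusion holds because $S_K\subseteq L$. The second is (4), and the third is Lemma 2(a). The last is Lemma 2(b) with $U=\operatorname{int}W$, since each $x\in S_L$ belongs to $U\cap\Gamma(x)$. Theorem 1 completes the proof. ∎

**Remark 2.** In [1, Theorem 2], (P) and (Q) are assumed for every bounded neighborhood $W$ with $\overline V\subseteq\operatorname{int}W$. The open set $W=V+V$ is one such neighborhood. Thus Theorem 2 contains both halves of that result.

The same lemmas apply to the companion results of [1]. In case (α) below we use the alternative of Aussel and Hadjisavvas [2], which also underlies [1, Lemma 3].

**Theorem 3.** *Let $f$ satisfy (H1), (H2) and (H4). Let $W$ be a neighborhood of $0$ such that $L=\operatorname{co}(K\cap W)$ satisfies (Q). Assume that either*

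(α) *$f$ is $C$-quasimonotone and satisfies (H3), or*

(β) *$f$ is $C$-pseudomonotone, every $\Gamma(x)$ is closed in $K$, and $L$ satisfies (P).*

*Then $S_K\ne\emptyset$ in each of the following cases:*

(i) *Condition C holds with $\overline V\subseteq\operatorname{int}W$;*

(ii) *$W$ is convex, and $\Gamma(x)$ meets $\operatorname{int}W$ for every $x\in K\cap W$;*

(iii) *$W$ is open.*

*Proof.* We first show that $S_L\neq\emptyset$.

Assume (α). If (P) holds, apply Theorem 1 and Lemma 2(a). Otherwise there are a finite $A\subseteq L$ and a point $z\in\operatorname{co}A$ outside all the sets $\Gamma(a)$, $a\in A$. Choose a balanced open neighborhood $N$ of $0$ such that $U=z+N$ misses these sets. For $u\in K\cap U$, quasimonotonicity gives $A\subseteq\Gamma(u)$, so $z\in\Gamma(u)$. By Lemma 2(a), $f(z,y)\in C$ for all $y\in K\cap U$. By Lemma 2(b), $z\in S_K\cap L\subseteq S_L$.

Assume (β). Let $A\subseteq L$ be finite and put $\Delta=\operatorname{co}A$. The sets $G(x)=\operatorname{co}(\Delta\cap\Gamma(x))$, $x\in\Delta$, are compact, being convex hulls of compact sets in a finite-dimensional space. By (P), Lemma 1 and compactness, they have a common point $z$.

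Condition (H4) remains true with $\operatorname{co}\Gamma(x)$ in place of $\Gamma(x)$. Indeed, a convex combination of $y$ and $w_1,\dots,w_r\in\Gamma(x)$ with positive weights is reached from $y$ by moving part of the way towards each $w_i$ in turn. The proof of Lemma 2(a) therefore gives $z\in S_\Delta$, and (4) gives $z\in\Gamma(a)$ for all $a\in A$. So the conclusion of Lemma 1 holds for $\Gamma$. The nonemptiness proof in Theorem 1 uses only this conclusion, closedness and (Q). Hence $\emptyset\ne S_L^D\subseteq S_L$.

Now take any $z\in S_L$. In case (i), $z\in\overline V\cap\Gamma(z)$. In case (ii), $z\in K\cap W$. In both cases $\Gamma(z)$ meets $\operatorname{int}W$, and Lemma 2(b) gives $z\in S_K$.

In case (iii), write $z=\sum\lambda_ix_i$ as a convex combination of points of $K\cap W$. For $y\in K$ and small $t>0$,

$$z+t(y-z)=\sum\lambda_i\bigl(x_i+t(y-x_i)\bigr)\in L.$$

Thus $f(z,z+t(y-z))\in C$. Since $z\in\Gamma(z)$, (H4) forces $f(z,y)\in C$. ∎

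**Remark 3.** Theorems 4 and 5 of [1] assume $f(x,x)\in C$, which gives (H1) by quasimonotonicity. The existence assertion of [1, Theorem 5] is therefore covered by (α)(iii) with $W=V+V$. The necessity assertion of [1, Theorem 4] follows from the proof of Theorem 2(a), because $\emptyset\neq S_K^D\subseteq\Gamma(x)\cap S_K$.

In [1, Theorems 3 and 4], $W$ ranges over those members of a neighborhood base at $0$ whose interior contains $\overline V$. At least one such member must be assumed to exist. Case (α)(i) then gives the existence assertion of [1, Theorem 4].

Condition C1 of [1] ensures that $\Gamma(x)$ meets $\operatorname{int}W$ for every such $W$ and every $x\in K\cap W$. Case (β) therefore gives the existence assertion of [1, Theorem 3], provided that one such $W$ is convex or open. For an arbitrary base that assertion is false, as the following example shows.

**Example 1.** Take $X=K=\mathbb R^2$, $Y=\mathbb R$, $C=[0,\infty)$ and

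$$f(x,y)=x_1-y_1+x_2(y_2-x_2).$$

This function is continuous and affine in $y$, and $f(x,y)+f(y,x)=-(x_2-y_2)^2$. Hence it is $C$-pseudomonotone and satisfies (H1)–(H4). It also satisfies (P): if $x\in\operatorname{co}A$ and $f(a,x)>0$ for all $a\in A$, then $f(x,a)<0$ for all $a\in A$, which gives the contradiction $f(x,x)<0$.

The sets $W_r=[-r,r]^2\setminus\{(r,0)\}$, $r>0$, form a neighborhood base at $0$. Condition (Q) holds on $\operatorname{co}W_r$ with $B=D=[-r,r]^2$. For $x\in W_r$ we have $f(x,(r,0))=x_1-r-x_2^2<0$, so $\Gamma(x)$ meets $\operatorname{int}W_r$, and Condition C1 holds. Nevertheless $S_K=\emptyset$, because $f(x,x+(1,0))=-1$ for every $x$.

## References

1. Q. H. Ansari, A. P. Farajzadeh and S. Schaible, Existence of solutions of strong vector equilibrium problems, *Taiwanese J. Math.*, **16** (2012), 165–178.
2. D. Aussel and N. Hadjisavvas, On quasimonotone variational inequalities, *J. Optim. Theory Appl.*, **121** (2004), 445–450.
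3. H. Ben-El-Mechaiekh, Intersection theorems for closed convex sets and applications, *Missouri J. Math. Sci.*, **27** (2015), 47–63; numbering as in arXiv:1501.05813.
4. M. Bianchi and R. Pini, Coercivity conditions for equilibrium problems, *J. Optim. Theory Appl.*, **124** (2005), 79–92.
5. D. Blackwell, An analog of the minimax theorem for vector payoffs, *Pacific J. Math.*, **6** (1956), 1–8.
6. E. Blum and W. Oettli, From optimization and variational inequalities to equilibrium problems, *Math. Student*, **63** (1994), 123–145.
7. J. Cotrina and Y. García, Existence results for equilibrium problem, arXiv:1701.00152, 2017.
8. J. Cotrina and A. Svensson, Finite intersection property for bifunctions and existence for quasi-equilibrium problems, arXiv:2002.04769, 2020.
9. K. Fan, Some properties of convex sets related to fixed point theorems, *Math. Ann.*, **266** (1984), 519–537.
10. A. Granas and M. Lassonde, Some elementary general principles of convex analysis, *Topol. Methods Nonlinear Anal.*, **5** (1995), 23–37.
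11. V. L. Klee, On certain intersection properties of convex sets, *Canad. J. Math.*, **3** (1951), 272–275.
12. M. Lassonde, Convex KKM maps, monotone operators and Minty variational inequalities, arXiv:1503.06363, 2015.
13. G. J. Minty, On the generalization of a direct method of the calculus of variations, *Bull. Amer. Math. Soc.*, **73** (1967), 315–321.
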